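# Unrestricted spectral similarity for graph coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must the spectral similarity between a graph and its coarsening be restricted to a few eigenvectors? We show that it need not be, once the coarse Laplacian is completed by one local block for each merged set. Every connected weighted graph on $N$ vertices can be coarsened to about $n$ vertices so that its quadratic form is preserved on *all* vectors within a factor $O((N/n)^2)$. The merged sets must be allowed to be disconnected: otherwise, halving a tree can cost a factor $\Omega(N^{2/3})$. When vertices are merged in pairs, we determine the worst-case factor over unweighted graphs, which is $\Theta(N/(2n-N+1))$. For large minimum degree and reduction ratio $r$, the optimal error is $\sqrt{2r}$ to leading order. None of the bounds depends on how unequal the degrees are.

## 1 Introduction

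Coarsening shrinks a graph by merging vertices, and shrinks a signal by averaging it over the merged sets. One would like it to come with the guarantee of spectral sparsification, which preserves the Laplacian quadratic form of every vector.

Loukas and Vandergheynst [14] pointed out that a rank count forbids this. They introduced *restricted spectral similarity* (RSS), which concerns only the first eigenvectors. They proved it for the contraction of a random matching, one eigenvector at a time and with constants that deteriorate as the degrees become uneven. Loukas [13] extended the notion to subspaces and to several levels, with bounds in terms of the variation that a given run achieves. Li and Schild [12] obtained guarantees for every graph, but on a prescribed subspace and by also deleting and reweighting edges.

Estimates for all vectors do appear in the multigrid literature. Brannick et al. [3] identified the energy norm of the averaging operator as the key quantity for matching-based methods; their estimates for general graphs depend on the maximum degree. Napov and Notay [15] enforce the quality of each aggregate, which leaves the reduction ratio without a guarantee. Sparsified elimination [9] works on every graph, but replaces averaging by harmonic interpolation. The decomposition of Alev et al. [1] bounds the resistance diameter of the parts rather than the quadratic form.

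The rank count, however, only shows that something must be stored besides the coarse graph. We ask whether it suffices to store information local to each merged set, which for a merged pair is a single number.

We prove that it does, for every graph and with a loss that depends on the reduction ratio alone. The obstacle turns out to be the usual requirement that merged sets be connected. With that requirement the loss can be polynomial in $N$; without it, both the restriction to eigenvectors and the dependence on the degree distribution disappear. This gives theoretical support to two-hop matching, a heuristic used to partition graphs with skewed degrees [10]. To our knowledge, these are the first bounds for coarsening that are uniform over graphs and vectors.

**Paper organization.** Section 2 defines the completed Laplacian and Section 3 states the main results. Sections 4 and 5 draw consequences for the spectrum and for cuts, and Section 6 lists what remains open. The longer proofs are collected in the appendix.

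## 2 Graph coarsening

Let $G=(V,E,w)$ be a connected graph with $N\ge2$ vertices, positive edge weights, weighted degrees $d_u$ and Laplacian $L$. Write $Q(x)=x^\top Lx$. For $A\subseteq V$, let $Q_A(x)$ be the contribution to $Q(x)$ of the edges inside $A$, let $w(\partial A)$ be the weight of the edges leaving $A$, and let $\operatorname{osc}_A(x)=\max_{u,v\in A}|x_u-x_v|$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 What does coarsening discard?

A *coarsening* is a partition of $V$ into $n$ parts, and its ratio is $r=1-n/N$. As in [14], the matrix $C$ has a row $|A|^{-1/2}1_A^\top$ for each part $A$, and
$$L_c=CLC^\top,\qquad \Pi=C^\top C,\qquad \widetilde L=\Pi L\Pi .$$
The projection $\Pi$ averages over the parts. What it discards is $\Pi^\perp=I-\Pi=\sum_A\Pi_A^\perp$, where $\Pi^\perp_A$ projects onto the zero-sum vectors supported on $A$.

A *pairing* is a coarsening whose parts have at most two vertices. The edge contractions of [14] are the pairings in which every pair is an edge.

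### 2.2 Unrestricted spectral similarity

**Definition 1.** The *completed Laplacian* of a coarsening is
$$\widehat L=\widetilde L+\sum_A\Pi_A^\perp L\,\Pi_A^\perp .$$
Its *similarity constant* $\kappa$ is the least number for which $\widehat L\preceq\kappa L$.

This is a two-level splitting of the kind used in multilevel preconditioning [6], with different parts decoupled. For a pair $A=\{u,v\}$, the added block is $\theta_{uv}h_{uv}h_{uv}^\top$, where
$$h_{uv}=\frac{1_u-1_v}{\sqrt2},\qquad \theta_{uv}=\frac{d_u+d_v}{2}+w_{uv}.$$

**Property 1.** *For every coarsening:*

1. *$\frac13L\preceq\widehat L\preceq\kappa L$ and $\widetilde L\preceq\kappa L$.*
2. *If $\sum_Aw(\partial A)\operatorname{osc}_A(x)^2\le KQ(x)$ for all $x$, then $\kappa\le3+4K$.*
3. *If $\{u,v\}$ is a part and a cut of weight $\omega$ separates $u$ from $v$, then $\kappa\ge(d_u+d_v)/(4\omega)$.*

*Proof.* With $y=\Pi^\perp x$ and $z=\Pi x$,
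$$x^\top\widehat Lx=Q(z)+\sum_AQ_A(x)+\sum_{uv\text{ between parts}}w_{uv}(y_u^2+y_v^2).$$
On an edge between parts, $(x_u-x_v)^2\le3(y_u^2+(z_u-z_v)^2+y_v^2)$, which gives the first claim. The same inequality holds with $x$ and $z$ exchanged. Since $|y_u|\le\operatorname{osc}_A(x)$ for $u\in A$, this gives the second. For the third, let $x$ be the indicator of the cut, so that $x^\top\widehat Lx\ge\theta_{uv}/2$. ∎

A bound on $\kappa$ therefore gives two-sided similarity on all of $\mathbb R^N$, as well as the upper RSS inequality for every eigenvector at once.

**Remark 1.** No other completion does substantially better. Suppose that $L'$ is block diagonal with respect to the ranges of $\Pi$ and the $\Pi_A^\perp$, and that $L'\preceq L\preceq\gamma L'$. Taking diagonal blocks gives $\widehat L\preceq\gamma L'\preceq\gamma L$. Lower bounds on $\kappa$ thus survive any reweighting of the coarse graph.

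**A toy example.** In an unweighted star, contracting any edge gives $\kappa\ge N/4$. Pairing leaves with one another gives $\widehat L=L$.

## 3 Coarsenings with a bounded similarity constant

### 3.1 General graphs

**Theorem 3.1.** *For every connected weighted graph and every integer $2\le n_0\le N$, there is a coarsening with $n_0/2<n\le n_0$ parts and*
$$\kappa=O\big((N/n)^2\big).$$
*On the unweighted path, every coarsening with $n\ge2$ has $\kappa=\Omega(N/n)$.*

In particular, every graph can be reduced to between a quarter and a half of its size with $\kappa=O(1)$. No sequence of edge contractions achieves this in general, even if only $\widetilde L$ is to be bounded.

**Theorem 3.2.** *For every large $N$ divisible by $4$, there is a weighted tree on $N$ vertices with the following property. Every coarsening with connected parts and $N/4\le n\le N/2$ admits a nonconstant $x$ with*
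$$x^\top\widetilde Lx\ge\Omega(N^{2/3})\,x^\top Lx .$$

### 3.2 Merging vertices in pairs

For arbitrary weights, parts larger than pairs are necessary. On the path with edge weights $\omega,\omega^2,\omega^3,\dots$, Property 1 shows that any pairing with two or more pairs has $\kappa\ge\omega/4$. For unweighted graphs, pairs suffice at every feasible ratio.

**Theorem 3.3.** *For every connected unweighted graph and every integer $N/2\le n\le N$, there is a pairing with exactly $n$ parts, in which paired vertices are at distance at most four, such that*
$$\kappa=O\Big(\frac{N}{2n-N+1}\Big).$$
*For all $N$ and $n$, this is optimal up to a constant factor.*

For $r<1/2$ the bound reads $O(1/(1-2r))$.

### 3.3 Graphs of large minimum degree

When every vertex has many neighbors, the similarity becomes a small relative error.

**Theorem 3.4.** *There is an absolute constant $c_0$ such that the following holds. Suppose that $w_{uv}\le1$ and that all degrees are at least $\delta$. Set $\tau=\delta^{-1/5}$, let $rN\ge0$ be an integer, and assume that $\rho:=2r+c_0\tau\le1$. Then there is a pairing of ratio $r$, in which paired vertices have a common neighbor, such that*
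$$\widetilde L\preceq(1+\rho/2)^2L \tag{1}$$
*and*
$$(1-\varepsilon)L\preceq\widehat L\preceq(1+\varepsilon)L \tag{2}$$
*with $\varepsilon=\sqrt\rho+O(\rho)$. If $G$ is regular, then for the same range of $r$ an edge contraction satisfies these bounds with $\rho=r+c_0\tau$.*

For dense regular graphs, Corollary 3.1 of [14] gives the factor $1+r$ for a single low eigenvector. Inequality (1) gives $1+r+r^2/4+o(1)$ for all vectors simultaneously. The $o(1)$ term depends only on the degree, so the degree need not grow with $N$.

Both leading constants in (2) are optimal.

**Theorem 3.5.** *For every $0<r<1/2$, there are unweighted graphs of arbitrarily large minimum degree on which (2) forces $\varepsilon\ge\sqrt{2r}-O(r)$ for every pairing of ratio at least $r$. There are also regular such graphs on which it forces $\varepsilon\ge\sqrt r-O(r)$.*

To leading order, irregular degrees thus cost exactly a factor $\sqrt2$.

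## 4 The spectrum of the completed Laplacian

Let $\lambda_k$ and $\widetilde\lambda_k$ be the eigenvalues of $L$ and $L_c$ in increasing order. The eigenvalues $\mu_1\le\dots\le\mu_N$ of $\widehat L$ are those of $L_c$, together with $|A|-1$ local eigenvalues for each part $A$. For a pairing, the local eigenvalues are the numbers $\theta_{uv}$. By the Courant–Fischer theorem, these data approximate the entire spectrum.

**Corollary 4.1.** *Every coarsening satisfies $\lambda_k/3\le\mu_k\le\kappa\lambda_k$ for all $k\le N$. Under (2), $|\mu_k-\lambda_k|\le\varepsilon\lambda_k$ for all $k\le N$.*

At the bottom of the spectrum, the error improves from order $\sqrt\rho$ to order $\rho$. Let $\vartheta_k$ be the sum of the squared sines of the canonical angles between the span of the first $k$ eigenvectors of $L$ and that of the first $k$ lifted eigenvectors of $L_c$.

**Corollary 4.2.** *The pairings of Theorem 3.4 satisfy, simultaneously for all $k$ with $\lambda_k\le\delta/4$,*
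$$\lambda_k\le\widetilde\lambda_k\le(1+4\rho)\lambda_k,\qquad (\lambda_{k+1}-\lambda_k)\,\vartheta_k\le4\rho\sum_{i\le k}\lambda_i .$$

The quantity $\vartheta_k$ controls the spectral clustering error in [14]. Here it is bounded with no reference to the largest degree.

## 5 Implications for cuts and symmetries

Exchanging the two vertices of every pair defines an involution $\pi$ of $V$. Its matrix $\Pi-\Pi^\perp$ commutes with $\widehat L$. Hence $Q(x\circ\pi)\le3\kappa Q(x)$, and the same holds with $x$ and $x\circ\pi$ exchanged. Theorem 3.3 now yields a statement that does not mention coarsening.

**Corollary 5.1.** *For every $0<\eta\le1$, every connected unweighted graph has an involution with at most $\eta N+1$ fixed points that changes the quadratic form of every vector, and hence the size of every cut, by a factor of at most $O(1/\eta)$.*

Almost all graphs have no nontrivial automorphism. Yet in the sense of spectrally robust isomorphism [8], every large connected unweighted graph has an approximate one that moves 99% of its vertices.

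## 6 Discussion

A suitable coarsening loses only information that is local to the merged sets. To find one, it may be necessary to merge vertices that are not adjacent.

Two limitations remain. First, the bounds for pairings are tight, but for general coarsenings we only locate the worst-case constant between $N/n$ and $(N/n)^2$. Second, our results concern existence. The absolute constants are large, and we do not provide an algorithm with the near-linear cost of randomized edge contraction.

## Appendix

### A.1 Selecting a matching under a spectral constraint

All three constructions use the following lemma. Part (a) is a form of the upper barrier argument of [2]. Part (b) combines determinant local search, familiar from experimental design [11], with the cutting of long alternating paths, as in [4]. It is related to thin *perfect* matchings [7, 19], for which the known bounds concern cuts and lose logarithmic factors. There too, it is essential to allow pairs that are not edges.

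**Lemma A.1.** *Let $H$ be a graph on $m$ vertices whose edges carry vectors $z_e\in\mathbb R^k$, where $1\le k\le m$. Write $Z_F=\sum_{e\in F}z_ez_e^\top$.*

*(a) There is a matching $F$ with $Z_F\preceq I$ such that no random edge $e$ that is vertex-disjoint from $F$ satisfies $\mathbb E\,z_ez_e^\top\preceq I/(4m)$.*

*(b) If a random matching $M$ satisfies $\mathbb EZ_M\preceq I$, then there is a matching $F$ with $Z_F\preceq I$ and $|F|\ge\mathbb E|M|-O(k^{1/3}m^{2/3})$.*

*Proof.* Fix $\alpha\ge1$. Among matchings with $Z_F\prec I$, let $F$ maximize
$$\Psi(F)=|F|+\alpha\log\det(I-Z_F).$$
Set $R=(I-Z_F)^{-1}$ and $a_e=z_e^\top Rz_e$. Then $\operatorname{tr}R=k+\sum_{e\in F}a_e$. Removing $e\in F$ changes $\Psi$ by $\alpha\log(1+a_e)-1\le0$, so $a_e\le2/\alpha$ for all $e\in F$.

(a) Take $\alpha=1$, so that $\operatorname{tr}R\le2m$. If such a random edge existed, one of its values would have $a_e\le1/2$. Adding it would keep $Z_F\prec I$ and raise $\Psi$ by at least $1-\log2>0$.

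(b) Take $\ell=\lceil(m/k)^{1/3}\rceil$ and $\alpha=12\ell^2$. Give each edge the weight $g_e=1-\alpha a_e\le1$. Then
$$g(F)=|F|-\alpha(\operatorname{tr}R-k),\qquad \mathbb E\,g(M)\ge\mathbb E|M|-\alpha\operatorname{tr}R .$$
Hence some matching $M'$ satisfies $g(M')-g(F)\ge\mathbb E|M|-|F|-\alpha k$. Delete its edges of negative weight, so that $a_e\le1/\alpha$ on $M'$.

The components of $M'\triangle F$ are alternating paths and cycles. In each component with $j>\ell$ edges of $M'$, delete at most $2j/\ell$ of these from $M'$, so that every remaining piece has at most $\ell$. This lowers $g(M')$ by at most $m/\ell$.

Every component $S$ of the new symmetric difference has at most $3\ell$ edges, and $F\triangle S$ is a matching. The matrix $X=R^{1/2}(Z_{F\triangle S}-Z_F)R^{1/2}$ satisfies $\|X\|_{\mathrm F}\le2|S|/\alpha\le1/2$. Thus $F\triangle S$ is feasible, and $\log\det(I-X)\ge-\operatorname{tr}X-\|X\|_{\mathrm F}^2$. The maximality of $F$ gives
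$$g(S\setminus F)-g(S\cap F)\le\alpha\|X\|_{\mathrm F}^2\le|S|/\ell .$$
Summing over components gives $g(M')-g(F)\le m/\ell$. Altogether, $\mathbb E|M|-|F|\le12\ell^2k+2m/\ell$. ∎

We also use the following inequality. For any vertex $a$ and any set $U$ with $w(a,U):=\sum_{u\in U}w_{ua}>0$,
$$\sum_{\{u,v\}\subseteq U}\frac{w_{ua}w_{va}}{w(a,U)}(x_u-x_v)^2=\min_{t\in\mathbb R}\sum_{u\in U}w_{ua}(x_u-t)^2\le\sum_{u\in U}w_{ua}(x_u-x_a)^2. \tag{3}$$

### A.2 Proof of Theorem 3.1

We first organize the weights into scales. We then merge the clusters that are nearly isolated, and finally merge pieces of equal scale in rounds. For $e=uv$, write $\nabla_e=|x_u-x_v|$.

**Scales.** We use Thorup's ideal tree packing [18]. Let $\sigma$ be the minimum of $w(\mathcal P)/(|\mathcal P|-1)$ over partitions with at least two parts, where $w(\mathcal P)$ is the weight of the crossing edges. By the fractional form of the Tutte–Nash-Williams theorem [16], some random spanning tree contains each edge $e$ with probability at most $w_e/\sigma$.

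Fix a minimizing $\mathcal P$. The tree always has at least $|\mathcal P|-1$ crossing edges, and has at most that many in expectation. It therefore contains each crossing edge with probability exactly $w_e/\sigma$, and it induces a spanning tree of every part. In particular, the value of $\sigma$ for a part is no smaller than that for $G$.

Label all crossing edges with $\sigma_e=\sigma$, retain the crossing edges of the tree, and recurse inside the parts. The result is a random spanning tree $T$ with $\Pr(e\in T)=w_e/\sigma_e$, and the labels do not decrease along the recursion. Round $\sigma_e$ down to a power $c_e$ of four. Then
$$c_e\Pr(e\in T)\le w_e,\qquad\sum_ew_e/c_e\le4N. \tag{4}$$

For a power $c$ of four, let $\mathcal P_c$ be the partition into components of $\{e:c_e\ge c\}$. Its members are sets of the recursion. Call a non-singleton member $A$ of some $\mathcal P_c$ a *cluster*, and let its *level* $c_A$ be the least $c_e$ inside $A$. The construction gives three facts:

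- $T$ induces a spanning tree $T[A]$ of every cluster.
- Every edge leaving $A$ has $c_e<c_A$.
- Clusters are nested or disjoint, and a strictly smaller nested cluster has a strictly larger level.

Set $R_A=\mathbb E\sum_{e\in T[A]}1/c_e$. Since $\operatorname{osc}_A(x)\le\mathbb E\sum_{e\in T[A]}\nabla_e$, Cauchy–Schwarz and (4) give
$$\operatorname{osc}_A(x)^2\le R_A\,Q_A(x). \tag{5}$$
Summing a geometric series over the levels for each edge gives
$$\sum_Ac_AR_A\le\tfrac43N,\qquad\sum_A\frac{w(\partial A)}{c_A}\le\tfrac23\sum_e\frac{w_e}{c_e}\le\tfrac83N .$$
Put $\Gamma=48N/n_0$, and call $A$ *good* if $c_AR_A\le\Gamma$ and $w(\partial A)\le\Gamma c_A$. At most $4N/\Gamma=n_0/12$ clusters are not good.

**Atoms.** Let $c^*$ be the largest power of four with $|\mathcal P_{c^*}|\le n_0/2$. The *atoms* are the maximal good clusters among those of level above $c^*$, together with the uncovered vertices as singletons. They refine $\mathcal P_{4c^*}$, so there are more than $n_0/2$ of them. The *parent* of an atom is the smallest cluster strictly containing it.

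A parent of level above $c^*$ is not good. A parent of level $c^*$ belongs to $\mathcal P_{c^*}$. If a parent has level below $c^*$, then each of its atoms belongs to $\mathcal P_{c^*}$. Hence there are at most $n_0/12+n_0/2$ parents.

An edge leaving an atom with parent $A$ has $c_e\le c_A$. Otherwise, its component in $\mathcal P_{c_e}$ would be a smaller cluster strictly containing the atom.

A *group* $S$ is a union of atoms with a common parent $A$, and we write $c(S)=c_A$. Call $S$ *open* if $w(\partial S)\le\Gamma c(S)$. By (4), every partition into groups satisfies $\sum_Sw(\partial S)/c(S)\le8N$. So at most $n_0/6$ of its groups are not open.

**Rounds.** Start with the atoms as groups, each with an arbitrary representative vertex. Suppose that there are currently $m>n_0$ groups. Let $H$ be the graph on the representatives that joins open groups having the same parent. Every maximal matching of $H$ has at least $(m-3n_0/4)/2\ge m/8$ edges.

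Set $K=2^{14}N/m$, and give a pair $uv$ with parent $A$ the vector $z_{uv}=\sqrt{c_A/K}\,L^{+/2}(1_u-1_v)$. Here $L^{+/2}$ is the square root of the pseudoinverse. These vectors lie in a space of dimension at most $m$. Lemma A.1(a) gives a matching $F$ with
$$\sum_{uv\in F}c_A(x_u-x_v)^2\le K\,Q(x)\quad\text{for all }x. \tag{6}$$

We claim that $|F|\ge m/16$. Suppose not, and sample $T$. For each parent $A$, pair all but at most one of its unmatched open representatives by edge-disjoint paths in $T[A]$. This is possible because, in a tree, a pairing of least total length uses edge-disjoint paths. The new pairs extend $F$ to a maximal matching, so there are more than $m/16$ of them.

For a new pair $uv$ with path $P$, let $\ell_{uv}=\sum_{e\in P}\sqrt{c_A/c_e}$. By Cauchy–Schwarz,
$$c_A(x_u-x_v)^2\le\ell_{uv}\sum_{e\in P}\sqrt{c_A/c_e}\;c_e\nabla_e^2 .$$
An edge $e\in T$ is used at most once for each level $c_A\le c_e$, so its coefficients $\sqrt{c_A/c_e}$ sum to at most $2$. Hence $\sum\ell_{uv}\le2N$, and at least $m/32$ new pairs have $\ell_{uv}\le64N/m$. Choose one of these uniformly. Averaging also over $T$ and using (4),
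$$\mathbb E\,c_A(x_u-x_v)^2\le\frac{32}{m}\cdot\frac{64N}{m}\cdot2\,Q(x)=\frac{K}{4m}Q(x).$$
The random pair does not depend on $x$, so this contradicts the choice of $F$ and proves the claim.

Merge the groups matched by $F$, keeping one of the two representatives each time. The number of groups becomes at least $m/2$ and at most $15m/16$. Repeat until $n\le n_0$ groups remain. Then $n>n_0/2$, and the constants $K_i$ of the rounds satisfy $\sum_i\sqrt{K_i}=O(\sqrt\Gamma)$.

**The final estimate.** By (5), the final groups that are single atoms contribute at most $\Gamma^2Q(x)$ to $\sum_Sw(\partial S)\operatorname{osc}_S(x)^2$.

Every other final group $S$ is a union of two open groups, so $w(\partial S)\le2\Gamma c(S)$. Each of its vertices reaches its representative by one step inside an atom, followed by at most one pair from each round's matching $F_i$. Therefore
$$\operatorname{osc}_S(x)\le2\max_{\text{atoms }B\subseteq S}\operatorname{osc}_B(x)+2\sum_i\ \max_{uv\in F_i,\ u,v\in S}|x_u-x_v| ,$$
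where an empty maximum is zero. By (5), $c(S)\operatorname{osc}_B(x)^2\le\Gamma Q_B(x)$ for each atom $B\subseteq S$. Summing over these groups, Minkowski's inequality and (6) give
$$\Big(\sum_Sc(S)\operatorname{osc}_S(x)^2\Big)^{1/2}\le2\Big(\sqrt\Gamma+\sum_i\sqrt{K_i}\Big)Q(x)^{1/2}.$$
These groups thus contribute $O(\Gamma^2)Q(x)$ as well, and Property 1 gives $\kappa=O((N/n)^2)$.

**The path.** Take a part $A$ of size $a\ge N/n$ and a vertex $u\in A$ with a neighbor outside $A$. Let $x_v=\min\{\operatorname{dist}(u,v),a\}$. Then $Q(x)\le2a$, while the mean of $x$ on $A$ is at least $(a-1)/4$. Hence $x^\top\widehat Lx\ge(a-1)^2/16$. Together with $\kappa\ge1/3$, this gives $\kappa=\Omega(N/n)$. ∎

### A.3 Proof of Theorem 3.2

Let $N=4m$. Take a path of $m$ vertices, the *spine*, whose edges have weight $\omega=m^{4/3}$. Attach three leaves to each spine vertex by edges of weight one.

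A connected part is either a single leaf, or an interval of the spine together with some of its leaves. Since $n\le2m$, at least $m$ leaves lie in parts of the second kind. So some part $A$ has $s\ge1$ spine vertices and between $s$ and $3s$ leaves. Write $\bar x_A$ for the mean of $x$ on $A$.

Suppose first that $s=m$. Then at least $m-1$ leaves are singleton parts. Let $x$ equal $j$ on the $j$-th spine vertex and its leaves, so that $Q(x)\le\omega m$. The value $Q(\Pi x)$ is the sum of $(x_v-\bar x_A)^2$ over the singleton leaves. It is $\Omega(m^3)$, because at most three leaves share a value. The ratio is therefore $\Omega(m^{2/3})$.

Now suppose that $s<m$, so that a spine edge leaves $A$. Every $x$ supported on the interval of $A$ and its attached leaves then satisfies $Q(\Pi x)\ge\omega\bar x_A^2$. We use two such vectors.

- The indicator of the leaves in $A$ has $\bar x_A\ge1/2$ and $Q(x)\le3s$. Its ratio is at least $\omega/(12s)$.
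- The vector equal to $\min\{j,s+1-j\}$ on the $j$-th vertex of the interval and its three leaves has $\bar x_A\ge s/16$ and $Q(x)\le2s\omega$. Its ratio is at least $s/512$.

The larger of the two ratios is $\Omega(\sqrt\omega)=\Omega(m^{2/3})$. ∎

### A.4 Proof of Theorem 3.3

A pairing with $n$ parts leaves $f=2n-N$ vertices unpaired. Set $\Delta=8N/(f+1)$. Call a vertex *light* if its degree is less than $\Delta$, and *heavy* otherwise.

**Light vertices.** In a rooted tree, all vertices except possibly the root can be paired by edge-disjoint paths of length at most two. Indeed, pair a deepest leaf with a sibling, or with its parent if it has no sibling, then delete the pair and repeat. Apply this to a spanning tree of each component of the subgraph induced by the light vertices. If there is no heavy vertex, at most one vertex remains unpaired.

Otherwise, choose each root adjacent to a heavy vertex, its *anchor*. Pair leftover roots that share an anchor, until each anchor has at most one. Then greedily pair roots whose anchors are within distance two. The anchors of the roots still unpaired have disjoint neighborhoods, so there are at most $N/\Delta$ of them.

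Every pair is joined by a walk of length at most four. Each edge is used at most twice between anchors and at most once otherwise. By Cauchy–Schwarz, the light pairs satisfy
$$\sum_{uv}(d_u+d_v)(x_u-x_v)^2\le2\Delta\cdot4\cdot3\,Q(x)=24\Delta\,Q(x). \tag{7}$$

**Heavy vertices.** Divide these into classes with degrees in $[2^i\Delta,2^{i+1}\Delta)$, for $i\ge0$. Let $H$ join vertices of the same class that have a common neighbor. Apply Lemma A.1(a) with $m=k=N$ and
$$z_{uv}=\sqrt{\frac{d_u+d_v}{24\Delta}}\;L^{+/2}(1_u-1_v).$$
The resulting matching also satisfies (7). Let $U$ be the set of heavy vertices it misses, and suppose that $|U|\ge4N/\Delta$.

Choose $u\in U$ uniformly, then a uniform neighbor $a$ of $u$, and then a uniform neighbor $v\in U$ of $a$ in the class of $u$. For a fixed $a$ and a fixed class $i$, the outcomes with $v=u$ have total probability at most $1/(2^i\Delta|U|)$. Hence $\Pr(v=u)\le2N/(\Delta|U|)\le1/2$.

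Applying (3) to each class of $U$ gives $\mathbb E\,d_u(x_u-x_v)^2\le4Q(x)/|U|$. Since $d_v\le2d_u$,
$$\mathbb E\big[(d_u+d_v)(x_u-x_v)^2\,\big|\,v\ne u\big]\le\frac{24\,Q(x)}{|U|}\le\frac{24\Delta}{4N}Q(x).$$
This contradicts the lemma, so $|U|<4N/\Delta$.

**Conclusion.** At most $f+1$ vertices are unpaired in total, and hence at most $f$ by parity. Dissolve pairs until exactly $f$ are unpaired. Property 1, with $K=48\Delta$, gives the upper bound.

For the lower bound, we may assume that $N/(f+1)$ is large, since $\kappa\ge1/3$ always. Take a path of $f+1$ vertices and distribute the remaining vertices evenly among them as leaves. Some path vertex is paired, its degree is $\Omega(N/(f+1))$, and a single edge separates it from its partner. Property 1 gives $\kappa=\Omega(N/(f+1))$. ∎

### A.5 Proof of Theorem 3.4

Taking $c_0$ large makes $\tau$ as small as needed. Set $\delta_i=(1+\tau)^i\delta$ and $V_i=\{u:\delta_i\le d_u<\delta_{i+1}\}$ for $i\ge0$. Let $D$ be diagonal with entry $\delta_i$ on $V_i$, and put
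$$\mathcal L=D^{-1/2}LD^{-1/2},\qquad B=I-\mathcal L .$$
We only pair vertices of the same class. Thus $\Pi$ commutes with $D$, and the range of $\Pi^\perp$ is orthogonal to $\ker\mathcal L$.

**A random matching.** For $u,v\in V_i$, define
$$p_{uv}=\frac1{\delta_{i+1}}\sum_{a:\,w(a,V_i)>0}\frac{w_{ua}w_{va}}{w(a,V_i)},$$
and set $p_{uv}=0$ across classes. The matrix $p$ is positive semidefinite, and its row sums lie in $[1/(1+\tau),1]$. Since $w\le1$,
$$\sum_{u,v}p_{uv}^2\le\operatorname{tr}p\le\sum_{i\ge0}\frac N{\delta_{i+1}}=\tau^4N .$$
Deleting the diagonal and all entries larger than $\tau$ therefore removes a total mass of $O(\tau^3N)$.

By Edmonds' theorem [5], nonnegative edge values are the marginals of a random matching if they sum to at most $1$ at each vertex and to at most $(s-1)/2$ inside each set of odd size $s$. Our remaining values sum inside such a set to at most
$$\min\{s/2,\ \tau s(s-1)/2\}\le(1+\tau)(s-1)/2 .$$
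Dividing them by $1+\tau$ thus gives a random matching $M_0$ with $\mathbb E|M_0|\ge(1/2-O(\tau))N$. Summing (3) over all $a$ and all classes gives
$$\mathbb E\sum_{uv\in M_0}h_{uv}h_{uv}^\top\preceq\mathcal L. \tag{8}$$
Obtain $M$ by keeping each edge of $M_0$ with probability $\rho_0=2r+c_1\tau$. Here $c_1$ is a large constant, and $c_0$ is chosen larger still.

**Rounding.** Let $W$ be the weighted adjacency matrix. The matrix $B$ is within $\tau$ in norm of $D^{-1/2}WD^{-1/2}$, whose squared Frobenius norm is at most $2N/\delta$. So at most $2\tau^3N$ eigenvalues of $B$ exceed $2\tau$ in absolute value. Let $P$ project onto their eigenvectors. Note also that $\|B\|\le1+2\tau$.

Apply Lemma A.1(b) to $M$ and the vectors $\rho_0^{-1/2}P\mathcal L^{+/2}h_{uv}$. The loss in size is $O(\tau N)$, so for large $c_1$ we obtain at least $rN$ pairs. Keep exactly $rN$ of them. Then $P\mathcal L^{+/2}\Pi^\perp\mathcal L^{+/2}P\preceq\rho_0I$. Equivalently, every $y$ in the range of $\Pi^\perp$ satisfies
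$$y^\top P\mathcal L^+y\le\rho_0\|y\|^2 .$$
In particular, $\|Py\|^2\le\|\mathcal L\|\rho_0\|y\|^2$. Treating the ranges of $P$ and $I-P$ separately, we obtain for such $y$
$$y^\top B^2\mathcal L^+y\le\Big((1+2\tau)^2\rho_0+\frac{4\tau^2}{1-2\tau}\Big)\|y\|^2\le\rho\|y\|^2,\qquad|y^\top By|=O(\rho)\|y\|^2. \tag{9}$$
By Cauchy–Schwarz, it follows that for every vector $\xi$,
$$|y^\top B\xi|\le\sqrt\rho\,\|y\|\,(\xi^\top\mathcal L\xi)^{1/2}. \tag{10}$$

**Proof of (1).** Given $x$, put $\xi=D^{1/2}x$, $y=\Pi^\perp\xi$ and $z=\Pi\xi$. Let $S$ and $S'$ be the compressions of $\mathcal L$ and $\mathcal L^+$ to the range of $\Pi^\perp$. On the orthogonal complement of $\ker\mathcal L$ we have $B^2\mathcal L^+=\mathcal L+\mathcal L^+-2I$, so (9) gives $S+S'\preceq(2+\rho)I$. Hence
$$SS'S\preceq S^2\big((2+\rho)I-S\big)\preceq(1+\rho/2)^2S,$$
and
$$y^\top Sy=\xi^\top Sy\le Q(x)^{1/2}(y^\top SS'Sy)^{1/2}\le(1+\rho/2)\,Q(x)^{1/2}(y^\top Sy)^{1/2}.$$
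Since $y^\top Sy=Q(\Pi^\perp x)$, the operator $\Pi^\perp$ has norm at most $1+\rho/2$ on $\mathbb R^N$ modulo constants, equipped with the norm $Q^{1/2}$. An idempotent on a Hilbert space, other than $0$ and $I$, has the same norm as its complement [17]. This proves (1), the two excluded cases being trivial.

**Proof of (2).** Set $J=\|y\|^2+z^\top\mathcal Lz$. Then $Q(x)=J-y^\top By-2y^\top Bz$, so (9) and (10) give
$$|J-Q(x)|\le\big(\sqrt\rho+O(\rho)\big)J. \tag{11}$$
Since $S'\preceq3I$, we have $\|y\|^2=y^\top\xi\le\sqrt3\,\|y\|\,Q(x)^{1/2}$. Together with (1), this shows that $J=O(Q(x))$. Now (11) gives $J=(1+O(\sqrt\rho))Q(x)$. Substituting this back into (11) gives $|J-Q(x)|\le(\sqrt\rho+O(\rho))Q(x)$.

Finally, $\theta_{uv}=(1+O(\tau))\delta_i$ for pairs in $V_i$. Hence $x^\top\widehat Lx=J+O(\tau)\|y\|^2$, which proves (2).

**Regular graphs.** If all degrees equal $d$, take $D=dI$ and $p_{uv}=w_{uv}/d\le\tau$. Then $M_0$ consists of edges of $G$, and (8) holds with $\mathcal L/2$ on the right. Keep the same thinning probability, and replace $\rho_0$ by $\rho_0/2$ from the rounding step onward. ∎

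### A.6 Proof of Theorem 3.5

Assume (2) with $\varepsilon<1$. For $y$ in the range of $\Pi^\perp$ and $z$ in the range of $\Pi$, we have $y^\top\widehat Lz=0$, and therefore
$$|y^\top Lz|\le\varepsilon\sqrt{Q(y)Q(z)}. \tag{12}$$
For $x=y+z$, this gives $Q(x)\ge(1-\varepsilon^2)Q(z)$. Since $Q(z)=Q(x)+Q(y)-2y^\top Lx$,
$$\frac{\varepsilon^2}{1-\varepsilon^2}\,Q(x)\ge Q(y)-2y^\top Lx .$$

Let $G$ be a connected induced subgraph of the hypercube $\{0,1\}^m$, with degrees between $\delta\ge8$ and $d_{\max}$, and let $x$ be a coordinate function. Then $\|Lx\|_\infty\le1$ and $y$ has entries in $\{0,\pm\frac12\}$, so $|y^\top Lx|\le2\|y\|^2$. Moreover, (2) gives $Q(y)\ge\delta\|y\|^2/(1+\varepsilon)$.

Now sum over the coordinates. The values $Q(x)$ add up to $|E|\le Nd_{\max}/2$. The values $\|y\|^2$ add up to half the total Hamming distance of the pairs. If all pairs are at distance at least $j$, we conclude that
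$$\frac{\varepsilon^2}{1-\varepsilon}\ge j\,r\,\frac{\delta-8}{d_{\max}}. \tag{13}$$
The full hypercube, with $j=1$ and $m$ large, gives the claim for regular graphs.

For the other claim, take the layers of Hamming weight $q$ and $q+1$, where $q=\lfloor(1-\sqrt{2r})m/2\rfloor$. Their degrees are $m-q$ and $q+1$. If some pair $\{u,v\}$ meets both layers, then (12) with $y=1_u-1_v$ and $z=1_u+1_v$ gives
$$\varepsilon\ge\frac{|d_u-d_v|}{d_u+d_v}=\sqrt{2r}-O(1/m).$$
Otherwise, (13) applies with $j=2$, and $(\delta-8)/d_{\max}$ tends to $(1-\sqrt{2r})/(1+\sqrt{2r})$. In both cases $\varepsilon\ge\sqrt{2r}-O(r)$ for large $m$. ∎

### A.7 Proof of Corollary 4.2

We keep the notation of Section A.5. Let $x_1,\dots,x_N$ be orthonormal eigenvectors of $L$, and let $U$ be the span of the first $k$. Let $\gamma$ be the least number with $\|\Pi^\perp D^{1/2}x\|\le\gamma\,Q(x)^{1/2}$ on $U$. For $x\in U$, we have $Lx\in U$ and $Q(Lx)\le\lambda_k^2Q(x)$. Thus (10) gives
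$$\|y\|^2=y^\top B\xi+y^\top D^{-1}\Pi^\perp D^{1/2}Lx\le\big(\sqrt\rho+\gamma\lambda_k/\delta\big)\,\|y\|\,Q(x)^{1/2}.$$
Hence $\gamma\le\sqrt\rho+\gamma/4$, so $\gamma^2\le2\rho$. It follows that $\|\Pi^\perp x\|^2\le2\rho Q(x)/\delta\le\rho\|x\|^2/2$ on $U$.

The space $\Pi U$ therefore has dimension $k$. By (1) and the Courant–Fischer theorem,
$$\lambda_k\le\widetilde\lambda_k\le\frac{(1+\rho/2)^2}{1-\rho/2}\,\lambda_k\le(1+4\rho)\lambda_k .$$

Finally, let $a_j$ be the squared norm of the projection of $x_j$ onto the first $k$ lifted eigenvectors. Then $\sum_{j\le k}(1-a_j)=\sum_{j>k}a_j=\vartheta_k$ and $\sum_{i\le k}\widetilde\lambda_i=\sum_j\lambda_ja_j$. Consequently,
$$(\lambda_{k+1}-\lambda_k)\,\vartheta_k\le\sum_{i\le k}(\widetilde\lambda_i-\lambda_i)\le4\rho\sum_{i\le k}\lambda_i .\qquad∎$$

## References

[1] V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. arXiv:1711.06530.

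[2] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[3] J. Brannick, Y. Chen, J. Kraus, L. Zikatanov. Algebraic multilevel preconditioners for the graph Laplacian based on matching in graphs. arXiv:1204.4072.

[4] C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *SODA*, 2011.

[5] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 1965.

[6] V. Eijkhout, P. Vassilevski. The role of the strengthened Cauchy–Buniakowskii–Schwarz inequality in multilevel methods. *SIAM Review*, 1991.

[7] A. Haqi, S. Oveis Gharan. On thin perfect matchings up to polylogarithmic factors. arXiv:2606.01330.

[8] A. Kolla, I. Koutis, V. Madan, A. K. Sinop. Spectrally robust graph isomorphism. arXiv:1805.00181.

[9] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. *STOC*, 2016.

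[10] D. LaSalle et al. Improving graph partitioning for modern graphs and architectures. *Workshop on Irregular Applications: Architectures and Algorithms*, 2015.

[11] L. C. Lau, H. Zhou. A local search framework for experimental design. *SODA*, 2021.

[12] H. Li, A. Schild. Spectral subspace sparsification. arXiv:1810.03224.

[13] A. Loukas. Graph reduction with spectral and cut guarantees. arXiv:1808.10650.

[14] A. Loukas, P. Vandergheynst. Spectrally approximating large graphs with smaller graphs. arXiv:1802.07510.

[15] A. Napov, Y. Notay. An algebraic multigrid method with guaranteed convergence rate. *SIAM J. Sci. Comput.*, 2012.

[16] C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs; W. T. Tutte, On the problem of decomposing a graph into $n$ connected factors. Both in *J. London Math. Soc.*, 1961.

[17] D. B. Szyld. The many proofs of an identity on the norm of oblique projections. *Numer. Algorithms*, 2006.

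[18] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 2007.

[19] One tree for all cuts: tight bounds and polynomial-time constructions. arXiv:2612.47002.
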